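# Learning Undiscounted Zero-Sum Markov Games: A Payoff-Based Algorithm Without Reachability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a player who repeatedly faces an unknown zero-sum Markov game and is paid her average reward in each play. She sees the states and her own payoffs, but neither the opponent's actions nor how long a play will last. Existing guarantees for average rewards rely on reachability assumptions, which exclude an opponent who can block her from part of the state space. We remove these assumptions. In every finite game and against every opponent, our algorithm secures the undiscounted value up to $\varepsilon$ after $\tilde{\mathcal O}(S^4A^4\ln\ln(1/p)/\varepsilon^2)$ sufficiently long plays. Here $S$ is the number of states, $A$ is the number of her own actions, and $p$ bounds the nonzero transition probabilities from below. A lower bound shows that the factor $\ln\ln(1/p)/\varepsilon^2$ is necessary. The algorithm runs the Mertens–Neyman strategy on a centerpoint of candidate solutions, and the analysis replaces the classical martingale argument with a pathwise drift inequality.

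## 1. Introduction

Shapley (1953) proved that discounted zero-sum Markov games have a value and stationary optimal policies. Without discounting the theory is much harder, because a single move can matter forever. Blackwell and Ferguson (1968) solved a three-state example, the Big Match, in which every Markov policy is worthless. Building on Bewley and Kohlberg (1976), Mertens and Neyman (1981) then showed that in every finite game, one strategy nearly guarantees the value in all sufficiently long plays. That strategy observes only states and payoffs, but it is computed from exact knowledge of the game.

Payoff-based learning asks what can be achieved without this knowledge. With a single state, the value can still be secured (Baños, 1968). For discounted Markov games, decentralized algorithms converge under uniform bounds on hitting times (Cai et al., 2023; Zhang, 2026). Ouhamma and Kamgarpour (2024) need only *weak reachability*, meaning that some policy pair induces an irreducible and aperiodic chain. They also point to the obstacle that separates games from single-agent problems: a player may be able to keep the other away from some states. Discounting limits the harm of such blocking to a bounded horizon. We treat the case where it can last forever.

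**Reachability challenge.** The average-reward algorithms of Wei et al. (2017), Jafarnia-Jahromi et al. (2021) and Cravic et al. (2023) assume that the learner can reach every state despite the opponent. The value is then the same in all states, and every mistake can be repaired. In a general game, mistakes can be irreversible. The learner needs several plays, and the quantity of interest is how many.

**Horizon challenge.** Episodic algorithms for unobserved opponents need no reachability (Tian et al., 2021; Liu et al., 2026). However, they must know the horizon, and their number of episodes is polynomial in it. Approaching the undiscounted value can require a horizon doubly exponential in the number of states (Hansen et al., 2014), and doubly exponentially small action probabilities (Hansen et al., 2009). If the horizon is unknown, the Markov policies used by these algorithms fail altogether.

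This leads to the question we answer:

*Can a payoff-based learner secure the undiscounted value of an arbitrary zero-sum Markov game, against an arbitrary opponent, within polynomially many plays?*

**Contributions.**

- We give an algorithm with regret $\tilde{\mathcal O}(S^2A^2\sqrt{K\ln\ln(1/p)})$ over $K$ long plays of unknown durations (Theorem 3.2). The bound involves no hitting time, mixing time or duration, and it does not depend on the number of opponent actions.
- We prove a lower bound of order $\sqrt{K\ln\ln(1/p)}$, which holds already with three states and weak reachability (Theorem 3.6).
- The algorithm is rational, and two copies of it form an approximate Nash equilibrium of the repeated interaction (Corollaries 3.4 and 3.5).
- The proof rests on three tools:
  - a small set of candidate solutions that covers all games and all small discount rates at once (Lemma 4.1);
  - a centerpoint of these candidates, at which any significant loss refutes a fixed fraction of them (Lemmas 4.2 and 4.4);
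  - a version of the Mertens–Neyman inequality that holds on every path, even when the value estimates are wrong (Lemma 4.3).

## 2. Preliminaries

This section defines the protocol and explains why the usual assumptions and policy classes do not cover it.

**Notations.** The simplex over a finite set $\mathcal X$ is $\Delta^{\mathcal X}$. We write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$. The notation $\tilde{\mathcal O}$ hides logarithms of $S$, $A$, $K$, $1/\varepsilon$ and $1/\delta$. It hides no dependence on $p$.

### 2.1. Setting

A game has a finite state set $\mathcal S$ of size $S$ and an initial state $s_0$. The learner (she) maximizes and has a finite action set $\mathcal A$ of size $A$. The opponent (he) has a finite action set $\mathcal B$. At state $s$ they simultaneously choose $a$ and $b$. A reward and a next state $(r,s')$ are then drawn from a law that depends only on $(s,a,b)$. The reward lies in $[0,1]$ and has mean $\bar r(s,a,b)$, and $s'$ has law $P(\cdot\mid s,a,b)$.

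For a discount rate $\lambda\in(0,1)$, the normalized value $v_\lambda$ is the unique fixed point of the monotone contraction

$$(\mathcal T_\lambda f)(s)=\max_{x\in\Delta^{\mathcal A}}\min_{b\in\mathcal B}\ \mathbb E_{a\sim x}\big[\lambda r+(1-\lambda)f(s')\big].\tag{1}$$

The *undiscounted value* $v=\lim_{\lambda\to0}v_\lambda$ exists (Bewley and Kohlberg, 1976). An informed opponent can hold the learner's expected average reward arbitrarily close to $v(s_0)$, or below it, in all sufficiently long plays (Mertens and Neyman, 1981). It is therefore the natural benchmark.

**Protocol.** The game is played $K$ times. Before play $k$, the opponent secretly fixes its duration $n_k$. The play starts at $s_0$ and lasts $n_k$ stages, and $R_k$ denotes its average reward. The learner observes the states, her own actions, the rewards, and the end of the play when it comes. She does not know $\mathcal B$, $P$ or $\bar r$. The opponent knows the game, her algorithm and the entire past. Her regret is

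$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(v(s_0)-R_k\big).$$

### 2.2. Limiting assumptions in state-of-the-art

**Reachability.** Weak reachability gives no protection against an adversary. Take any game, add a consent bit to each player's action, and redraw the state uniformly when both players consent. The new game is weakly reachable. Its value is unchanged, since either player can always refuse, and all irreversible choices remain. In particular, no algorithm can secure $v(s_0)$ in a single play, because it cannot know which of two untried actions leads to a trap.

**Margins and Markov policies.** The Big Match has two absorbing states, *win* and *lose*, with rewards $1$ and $0$. At $s_0$ it is played as follows.

| | left | right |
|---|---|---|
| wait | reward 1, stay | reward 0, stay |
| quit | move to *lose* | move to *win* |

Its value is $1/2$. Suppose the learner keeps all action probabilities above a fixed margin, as smoothed best responses do. Against *left*, she eventually quits and loses. Suppose instead that her quitting time ignores the rewards, as it does under any Markov policy. The opponent plays *left* until her remaining probability of ever quitting is negligible, and then plays *right* for a long time. In both cases her payoff is close to $0$. A successful algorithm must therefore learn history-dependent strategies without a margin.

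## 3. Algorithm and sample complexity

We first describe the algorithm and then state its guarantees.

### 3.1. Algorithm

The algorithm, Centerpoint Mertens–Neyman (`CMN`), takes as input $p\le1/16$, a confidence $\delta\in(0,1)$, and a precision $\epsilon\le1/4$ such that $1/\epsilon$ is a power of two. Define

$$q=1+\frac{\epsilon}{3S},\qquad \kappa=\frac{q-1}{q+1},\qquad \phi(z)=z-\kappa|z|,\qquad \alpha=\frac1{(S+1)A}.$$

**Candidates.** A pair $(h,x)\in[0,1]^{\mathcal S}\times(\Delta^{\mathcal A})^{\mathcal S}$ is a *$\lambda$-certificate* of a game if

$$\mathbb E_{a\sim x(s)}\Big[\phi\big(\lambda r+(1-\lambda)h(s')-h(s)\big)\Big]\ge0\qquad\text{for all }s,b.\tag{2}$$

This is Shapley's inequality with a relative slack $\kappa$. A *candidate* $\theta$ is a semialgebraic map $\lambda\mapsto(h^\theta_\lambda,x^\theta_\lambda)$ from $(0,1)$ to such pairs, with every $x^\theta_\lambda(s)$ of full support. It need not satisfy (2). Its *promise* is $u^\theta=\lim_{\lambda\to0}h^\theta_\lambda(s_0)$. The algorithm keeps weights $w$ on the finite set $\Theta$ of candidates given by Lemma 4.1.

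**Centers.** A *center* of $w$ is a semialgebraic map $\lambda\mapsto(V_\lambda,\pi_\lambda)$, where $V_\lambda\in[0,1]^{\mathcal S}$ and $\pi_\lambda$ is a policy of full support, with the two properties below. Define the *cell* of a state $s$ by

$$C_s(\lambda)=\Big\{\theta:\ h^\theta_\lambda(s)-V_\lambda(s)\ \ge\ \max_{s'}\big(h^\theta_\lambda(s')-V_\lambda(s')\big)_+\Big\}.$$

For every $\lambda$ we require:

- **(C1)** $V_\lambda(s_0)\ge h^\theta_\lambda(s_0)$ for some $\theta$ of positive weight.
- **(C2)** For every $s$ and every $z\in\mathbb R^{\mathcal A}$ with $\langle\pi_\lambda(s),z\rangle\le0$, the candidates $\theta\in C_s(\lambda)$ with $\langle x^\theta_\lambda(s),z\rangle\le0$ carry at least a fraction $\alpha$ of the total weight.

Centers exist by Lemma 4.2, and we fix one for each $w$.

**Within a play.** The learner chooses her discount rate with a Mertens–Neyman counter. Let $\ell(m)=1/(m\ln^2m)$, and let $m_0$ be the large constant of Lemma B.2. The counter starts at $m_0$. At stage $t=0,1,\dots$,

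$$\lambda_t=\ell(m_t),\qquad a_t\sim\pi_{\lambda_t}(s_t),\qquad m_{t+1}=\max\big\{m_0,\ m_t+r_t-V_{\lambda_t}(s_{t+1})+3\epsilon\big\}.\tag{3}$$

She thus becomes more patient when she earns more than predicted. All rates are at most $\lambda_0=\ell(m_0)$. On this range the cells do not depend on $\lambda$, and we write them $C_s$.

**Between plays.** When a play ends she learns its duration $n$. For each of its stages she records

$$d_t=\lambda_tr_t+(1-\lambda_t)V_{\lambda_t}(s_{t+1})-V_{\lambda_t}(s_t),\qquad \omega_t=1-t/n.$$

Let $\rho^\theta_\lambda(s,\cdot)\in\Delta^{\mathcal A}$ be proportional to $x^\theta_\lambda(s,\cdot)/\pi_\lambda(s,\cdot)$. An *epoch* is a run of plays with the same weights. The score of a candidate is

$$Z^\theta(s,\eta)=\sum_{t:\,s_t=s}\omega_t\,\rho^\theta_{\lambda_t}(s,a_t)\,\big(\phi(d_t)+\eta d_t^2\big),$$

where the sum runs over all stages of the current epoch. Set

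$$\mathcal E=\{\tfrac14,\tfrac18,\dots,\tfrac\epsilon4\},\qquad L=\ln\frac{4S|\mathcal E|}{\alpha},\qquad M=\Big\lceil\frac4\alpha\ln\frac{|\Theta|}\delta\Big\rceil.$$

A candidate $\theta$ is *flagged* if there are $s$ and $\eta\in\mathcal E$ with $\theta\in C_s$ and $Z^\theta(s,\eta)\le-2L/\eta$.

---

**Algorithm 1** Centerpoint Mertens–Neyman

1. **For** each target $u=1-\epsilon,\ 1-2\epsilon,\ \dots,\ 0,\ -\epsilon$:
   1. Set $w(\theta)=\mathbb 1\{u^\theta>u\}$. If $w=0$, skip this target.
   2. **For** $M$ epochs:
      1. Take the center of $w$ and reset the scores.
      2. Play whole plays according to (3), until a play ends with at least a fraction $\alpha$ of the weight flagged.
      3. Halve the weights of the flagged candidates.
2. If all targets are exhausted, play arbitrarily.

---

An epoch may last forever. The algorithm requires no synchronization with the opponent's updates.

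### 3.2. Theoretical statement

**Assumption 3.1.** Every nonzero transition probability is at least $p$.

Every finite game satisfies this for some $p$. The learner is not told which transitions are nonzero.

**Theorem 3.2 (Regret bound).** *There is a finite $N_0=N_0(S,A,p,\epsilon,\delta)$ with the following property. In every game satisfying Assumption 3.1, and against every opponent whose durations satisfy $n_k\ge N_0$, `CMN` guarantees with probability at least $1-\delta$ that for all $K$,*

$$\mathrm{Reg}(K)\ \le\ 19\,\epsilon K+\frac{80\,SALM\ln(1/\epsilon)}{\epsilon}.\tag{4}$$

*For a given $K$, tuning $\epsilon$ yields $\mathrm{Reg}(K)=\tilde{\mathcal O}\big(S^2A^2\sqrt{K\ln\ln(1/p)}\big)$.*

The first term of (4) collects the errors due to rounding and to the counter. The second is the total cost of learning, and it does not grow with the number or the length of the plays.

**Corollary 3.3 (Sample complexity).** *For $\varepsilon\in(0,1)$, run `CMN` with $\epsilon\in(\varepsilon/40,\varepsilon/20]$. Under the conditions of Theorem 3.2, with probability at least $1-\delta$, we have $\frac1K\sum_kR_k\ge v(s_0)-\varepsilon$ for all $K\ge K_0$, where*

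$$K_0=\tilde{\mathcal O}\big(S^4A^4\ln\ln(1/p)/\varepsilon^2\big).$$

**Corollary 3.4 (Rationality).** *Suppose the opponent follows a stationary policy and the induced Markov decision process satisfies Assumption 3.1. Then Corollary 3.3 holds with $v(s_0)$ replaced by the long-run average reward of a best response.*

**Corollary 3.5 (Equilibrium).** *Use the parameters of Corollary 3.3 and let $K\ge K_0$.*

1. *Suppose both players run `CMN`, with $K_0$ and $N_0$ the larger of their two values. Fix any durations $n_k\ge N_0$. In the $K$-play game with payoff $\mathbb E[\frac1K\sum_kR_k]$, the pair of algorithms has Nash gap at most $2(\varepsilon+\delta)$, even if a deviator knows the game and the durations.*
2. *Let $g_k$ be the expected average reward that the learner's strategy in play $k$ guarantees against all opponent strategies and all durations $n\ge N_0$. If the opponent holds her expected reward in each play to at most $g_k+\varepsilon$, then $\mathbb E[\frac1K\sum_kg_k]\ge v(s_0)-2\varepsilon-\delta$.*

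The first part is a learning equilibrium in the spirit of Brafman and Tennenholtz (2004). The second says that training against an exploiter produces strategies with the Mertens–Neyman guarantee.

**Theorem 3.6 (Lower bound).** *Suppose $D=\lfloor\log_2\log_2(1/p)\rfloor-4\ge1$. For every algorithm, every $K$ and all durations, there are an opponent and a weakly reachable game with $S=3$, $A=2$ and $|\mathcal B|=4$, satisfying Assumption 3.1, such that*

$$\mathbb E[\mathrm{Reg}(K)]\ge\tfrac1{23}\min\{K,\sqrt{KD}\}.$$

For fixed $S\ge3$, $A\ge2$ and small $\varepsilon$ and $\delta$, the optimal number of plays is therefore of order exactly $\ln\ln(1/p)$.

**A single trajectory.** If plays start at arbitrary states, the learner can run one copy of `CMN` per starting state. Then (4) holds against the values of the starting states, with its second term and the failure probability multiplied by $S$. The plays may then be consecutive pieces of one trajectory. Under weak reachability, the players can also return to $s_0$ by both playing uniformly, and $K_0$ bounds the number of times they need to cooperate in this way.

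**Comparison with state-of-the-art.** Ouhamma and Kamgarpour (2024) and Zhang (2026) bound the number of stages needed for policies to converge in discounted self-play. Those guarantees are of a different kind from ours, and they become vacuous as the discount factor tends to one. The average-reward results cited in the introduction exclude the Big Match. For unobserved opponents, Liu et al. (2026) obtain total-reward regret $\tilde{\mathcal O}(H^{3/2}S\sqrt{AK})$ for a known horizon $H$, where $S$ counts the states of all layers. For reachability objectives, Asadi et al. (2026) treat turn-based games under a bound on an expected waiting time, and He and Parker (2026) assume a known support and a uniform lower bound on the probability of reaching the target. Concurrent reachability games are the special case of our setting with an absorbing target of reward $1$, and we need none of these conditions. With a single agent, the number of episodes can be independent of the horizon (Zhang et al., 2022). We know of no earlier polynomial bound on the number of plays for general undiscounted games with an unobserved opponent.

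**Limitations.** We bound plays, not stages or computation. The set $\Theta$ is exponentially large. The threshold $N_0$ is very large and we do not estimate it; even an informed player may need doubly exponential durations (Hansen et al., 2014). We do not claim last-iterate convergence in self-play.

## 4. Proof sketch

The center need not be optimal, or even a certificate, in any game. We show that it either earns the target or refutes a fraction $\alpha$ of the candidates. Complete proofs are in the appendix.

### 4.1. Candidates and centers

**Lemma 4.1 (Few candidates).** *There are a finite set $\Theta$ of candidates and a rate $\lambda^\star>0$, depending only on $(S,A,p,\epsilon)$, with*

$$\ln|\Theta|\le2S^2A^2\ln\big(3+4S\ln(1/p)/\epsilon\big),$$

*such that every game satisfying Assumption 3.1 has a candidate $\theta^\star\in\Theta$ with the following property. For all $\lambda\le\lambda^\star$, the pair $(h^{\theta^\star}_\lambda,x^{\theta^\star}_\lambda)$ is a $\lambda$-certificate and $h^{\theta^\star}_\lambda\ge v_\lambda-12\epsilon$.*

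We round transition probabilities to powers of $q$, which is the source of the double logarithm. Solan (2003) proved that values are stable under such relative errors, uniformly in $\lambda$. Inequalities whose slack survives relative errors are also used for computation in arXiv:2612.28612. We create the slack by applying a convex function to the value. The dependence on $\mathcal B$ disappears because $A$ columns determine a solution of a matrix game, as in Shapley and Snow (1950).

**Lemma 4.2 (Centers).** *Every nonzero weight vector has a center.*

On the cell $C_s$, the temporal difference of a candidate at $s$ is at most that of the center, whatever the reward and the next state. This is why the opponent's actions are not needed. Cutting with balanced cones of this kind follows the query algorithm of Chen et al. (2024) for contractions. Weights over candidate value functions appear in Liu et al. (2026), and the halving rule is that of Littlestone and Warmuth (1994).

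### 4.2. Drift inequalities

For $\eta\in\mathcal E$, put

$$D_t=d_t-\tfrac\kappa2|d_t|+\eta d_t^2,\qquad c(s)=1+4\eta V_{\lambda_0}(s)\in[1,2].$$

**Lemma 4.3 (Pathwise drift).** *In every play of duration $n\ge N_0$ with target $u$, on every path and for every $\eta\in\mathcal E$, the average reward satisfies*

$$R\ \ge\ u-5\epsilon-3\eta+\sum_{t<n}\omega_t\,c(s_t)\,D_t.$$

The counter and the underlying potential are due to Mertens and Neyman (1981). They use that $d_t$ has nonnegative conditional mean, which may be false here. We keep $d_t$ in the inequality and test it.

**Lemma 4.4 (Losses are detected).** *If less than a fraction $\alpha$ of the weight is flagged at the end of a play, then for all $s$ and $\eta\in\mathcal E$, the stages of the current epoch satisfy*

$$\sum_{t:\,s_t=s}\omega_tD_t>-2AL/\eta.$$

The difficulty is that a play visits unboundedly many discount rates. The policies at these rates differ by unbounded factors, and the opponent can spread the loss so that it is insignificant at each rate. However, the normalized ratios $\rho^\theta_\lambda$ converge as $\lambda\to0$. Evidence from all rates can therefore be pooled into one vector of $\mathbb R^{\mathcal A}$, and the slack $\kappa$ pays for the pooling error.

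**Lemma 4.5 (False flags are rare).** *Given the history at the start of an epoch, $\theta^\star$ is flagged during that epoch with probability at most $\alpha/4$.*

**Combining.** By Lemma 4.5, the algorithm is unlikely to abandon a target below the promise of $\theta^\star$. By Lemmas 4.3 and 4.4, an epoch loses $\mathcal O(\epsilon+\eta)$ per play against its target, plus $\mathcal O(SAL/\eta)$ in total. A target that is too high by $j\epsilon$ allows $\eta\approx j\epsilon$. The costs of successive targets then form a harmonic series, which gives the rate $\sqrt K$.

## 5. Conclusion

The undiscounted value of every finite zero-sum Markov game can be secured from payoffs alone in polynomially many plays, even when the opponent can block states forever. Rare transitions cost a factor $\ln\ln(1/p)$, and this factor is unavoidable. The optimal exponents of $S$ and $A$ remain open, as does the existence of a computationally efficient algorithm with the same guarantee.

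## A. Notations

| Symbol | Meaning |
|---|---|
| $\epsilon$, $\varepsilon$ | precision of the algorithm, final accuracy |
| $q$, $\kappa$ | rounding ratio and slack; $1+\kappa=q(1-\kappa)$, $\ 1-\kappa\ge1/q$, $\ \kappa\le\epsilon/6$ |
| $\phi$ | $z\mapsto z-\kappa\lvert z\rvert$, increasing and concave |
| $\tau$ | the tolerance $\kappa/(4A)$ |
| $(h^\theta_\lambda,x^\theta_\lambda)$, $u^\theta$ | a candidate and its promise |
| $(V_\lambda,\pi_\lambda)$, $C_s$, $\rho^\theta_\lambda$ | the current center, its cells and its normalized ratios |
| $d_t\in[-1,1]$, $\omega_t$ | temporal difference and stage weight |
| $\mathcal W$ | the finite set of nonzero weight vectors with entries in $\{0,1,2^{-1},\dots,2^{-M}\}$ |

## B. Supporting lemmas

We use the following standard facts on semialgebraic sets (Bochnak et al., 1998; van den Dries, 1998).

- **(S1)** A set defined by a first-order formula over the ordered field of reals is semialgebraic. A semialgebraic correspondence with nonempty values has a semialgebraic selection.
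- **(S2)** A semialgebraic subset of $(0,1)$ either contains or is disjoint from some interval $(0,\lambda')$.
- **(S3)** A bounded semialgebraic function $f$ on $(0,1)$ has a convergent Puiseux expansion at $0$. Hence it has a limit at $0$, and there is $\beta>0$ such that $|f'(\lambda)|\le\lambda^{\beta-1}$ for all small $\lambda$.

### B.1. Certificates

Call two games with the same states and actions *close* if $P/q\le P'\le qP$ and $|\bar r-\bar r'|\le\epsilon$ entrywise. Given $f\in[0,1]^{\mathcal S}$ and a policy $x$, define $\mathrm{Bend}_\lambda(f,x)=(h,x')$ by

$$\psi(z)=\int_0^zq^{-3\,|\{s:\,f(s)>y\}|}\,dy,\qquad h=(\psi\circ f-5\epsilon)_+,\qquad x'=\Big(1-\frac{\epsilon\lambda}2\Big)x+\frac{\epsilon\lambda}2\,\mathrm{unif}.$$

**Lemma B.1 (Bending).** *Let $f$ be the $\lambda$-discounted value of a game, and let $x$ attain the maximum in (1) at every state. Then $(h,x')=\mathrm{Bend}_\lambda(f,x)$ is a $\lambda$-certificate of every close game, and $h\ge f-6\epsilon$.*

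*Proof.* The function $\psi$ is convex, with slopes in $[q^{-3S},1]\subset[1-\epsilon,1]$. Hence $f-\epsilon\le\psi\circ f\le f$, which gives $h\ge f-6\epsilon$.

Fix $s$ and $b$. If $h(s)=0$, the argument of $\phi$ in (2) is nonnegative and there is nothing to prove. So assume $h(s)=\psi(f(s))-5\epsilon$. Write $\mathbb E$ and $\mathbb E'$ for expectations in the original and in the close game, both with $a\sim x(s)$. Let $G=f(s')-f(s)$ and $\mu=\mathbb E[r]$. Optimality of $x$ gives

$$(1-\lambda)\,\mathbb E[G]\ge\lambda\,(f(s)-\mu).\tag{5}$$

Let $\sigma^+$ and $\sigma^-$ be the right and left slopes of $\psi$ at $f(s)$. Then $\sigma^-\le q^{-3}\sigma^+$ and $\sigma^+\ge q^{-3(S-1)}$. By convexity, $h(s')-h(s)\ge\sigma^+G_+-\sigma^-G_-$. Put $\sigma=(1-\kappa)\sigma^+/q$. It lies in $[1-\epsilon,1]$ and satisfies $(1+\kappa)\,q\,\sigma^-\le\sigma$. Therefore

$$\mathbb E'\big[\phi(h(s')-h(s))\big]\ \ge\ \frac{(1-\kappa)\sigma^+}{q}\,\mathbb E[G_+]-(1+\kappa)\,q\,\sigma^-\,\mathbb E[G_-]\ \ge\ \sigma\,\mathbb E[G].$$

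With (5) and $|f(s)-\mu|\le1$, this yields

$$(1-\lambda)\,\mathbb E'\big[\phi(h(s')-h(s))\big]\ge\lambda\,(f(s)-\mu-\epsilon).$$

Since $|r-h(s)|\le1$ and $h(s)\le f(s)-5\epsilon$, we also have

$$\lambda\,\mathbb E'\big[\phi(r-h(s))\big]\ge\lambda\,(\mu-\epsilon-h(s)-\kappa)\ge\lambda\,(\mu-f(s)+3\epsilon).$$

Add these two inequalities and use the concavity of $\phi$. Under $x$, the left side of (2) is at least $2\epsilon\lambda$. Under the uniform policy it is at least $-2$. Under $x'$ it is therefore at least $(2-\epsilon\lambda)\epsilon\lambda-\epsilon\lambda\ge0$. ∎

**Proof of Lemma 4.1.** Let $J=\lceil4S\ln(1/p)/\epsilon\rceil$. Since $\ln q\ge\epsilon/(4S)$, we have $q^{-J}\le p$.

*The set $\Theta$.* A *column* assigns to each $a\in\mathcal A$ a reward in $\epsilon\mathbb Z\cap[0,1]$ and a distribution on $\mathcal S$ proportional to a vector with entries in $\{0,1,q^{-1},\dots,q^{-J}\}$. There are at most $\big((1+1/\epsilon)(J+2)^S\big)^A\le(J+2)^{2SA}$ columns. A *grid game* $\Gamma$ gives the opponent a nonempty set of columns at each state. It is *small* if each of these sets has at most $A$ elements.

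Let $v^\Gamma_\lambda$ be its value, and let $x^\Gamma_\lambda(s)$ be the lexicographically largest maximizer in (1) for $f=v^\Gamma_\lambda$. Both are semialgebraic in $\lambda$ by (S1). Define

$$\Theta=\big\{\lambda\mapsto\mathrm{Bend}_\lambda(v^\Gamma_\lambda,x^\Gamma_\lambda):\ \Gamma\text{ is a small grid game}\big\}.$$

These maps are candidates, and $|\Theta|\le(J+2)^{2S^2A^2}$, which is the claimed bound.

*Small games suffice.* Fix a grid game $\Gamma$, a rate $\lambda$ and a state $s$. For a column $e$ available at $s$, let $Q_e(a)$ be the expectation of $\lambda r+(1-\lambda)v^\Gamma_\lambda(s')$ under $(a,e)$. Consider the following convex subsets of $\mathbb R\times\Delta^{\mathcal A}$, which has dimension $A$:

- for each such $e$, the set $\{(z,x):z\le\langle x,Q_e\rangle\}$;
- the set of points lexicographically strictly larger than $(v^\Gamma_\lambda(s),x^\Gamma_\lambda(s))$.

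Their intersection is empty. By Helly's theorem, some subfamily of at most $A+1$ sets has empty intersection. This subfamily includes the last set, since all the others contain $(v^\Gamma_\lambda(s),x^\Gamma_\lambda(s))$. It also includes at least one column, since the last set is nonempty. Keep only the columns in this subfamily, and do the same at every state. The resulting small game has the same fixed point $v^\Gamma_\lambda$ and the same policy $x^\Gamma_\lambda$.

The small game may depend on $\lambda$. There are finitely many of them, so by (S1) and (S2) one works for all small $\lambda$. There are finitely many grid games, so one threshold $\lambda^\star$ works for all $\Gamma$.

*Rounding.* In the true game, round the mean rewards and the transition probabilities down to their grids, and renormalize the latter. The result is close to the true game, and it is a grid game $\Gamma$ up to repeated columns.

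By Lemma B.1, bending $v_\lambda$ gives a certificate of $\Gamma$ with $h\ge v_\lambda-6\epsilon$. Since $\phi(z)\le z$, this $h$ satisfies $h\le\mathcal T_\lambda h$ in $\Gamma$, so $v^\Gamma_\lambda\ge h\ge v_\lambda-6\epsilon$. By Lemma B.1 again, $\mathrm{Bend}_\lambda(v^\Gamma_\lambda,x^\Gamma_\lambda)$ is a certificate of the true game, and its first component is at least $v_\lambda-12\epsilon$. For $\lambda\le\lambda^\star$ it coincides with a fixed member $\theta^\star$ of $\Theta$. ∎

### B.2. Centers

**Proof of Lemma 4.2.** Fix $\lambda$, drop it from the notation, and normalize $w$ to total weight one. Add a dummy state $\dagger$ with $h^\theta(\dagger)=0$. Maximize $\sum_{\theta,s}\nu(\theta,s)h^\theta(s)$ over all couplings $\nu$ of $w$ with the uniform law on $\mathcal S\cup\{\dagger\}$.

By linear programming duality, there are numbers $y(\theta)$ and $V(s)$ with $y(\theta)+V(s)\ge h^\theta(s)$, with equality on the support of an optimal $\nu$. Shift them so that $V(\dagger)=0$. If $\nu(\theta,s)>0$, then $s$ maximizes $h^\theta-V$ over $\mathcal S\cup\{\dagger\}$. This has two consequences.

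- For $s\in\mathcal S$, the cell $C_s$ has weight at least $1/(S+1)$. Any of its members gives $V(s)\le h^\theta(s)\le1$.
- Some $\theta$ of positive weight is coupled to $\dagger$, so $h^\theta\le V$. This gives $V\ge0$ and (C1).

The centerpoint theorem (Rado, 1946) states that for a finite measure on an affine space of dimension $A-1$, there is a point such that every closed halfspace containing it has at least a fraction $1/A$ of the mass. Apply it to the points $x^\theta(s)$, $\theta\in C_s$, with weights $w(\theta)$, and call the resulting point $\pi(s)$. This gives (C2). By separation, $\pi(s)$ lies in the convex hull of these points, so it has full support.

The conditions on $(V,\pi)$ form a first-order formula in $(\lambda,V,\pi)$. Hence (S1) provides a semialgebraic selection. ∎

### B.3. Choice of the constants

**Lemma B.2.** *There is $m_0\ge3$ such that, with $\lambda_0=\ell(m_0)$, the following hold for the center of every $w\in\mathcal W$, all $\theta$ and $s$, and all $\lambda\le\lambda_0$.*

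1. *We have $\lambda_0\le\lambda^\star$ and $C_s(\lambda)=C_s(\lambda_0)$. Moreover, $h^\theta_{\lambda_0}(s_0)>u$ for every target $u<u^\theta$.*
2. *The quantities $1/\ln m_0$, $\|V_\lambda-V_{\lambda_0}\|_\infty$ and $\|\rho^\theta_\lambda-\rho^\theta_{\lambda_0}\|_\infty$ are at most $\tau$.*
3. *If $m,m'\ge m_0$ and $|m-m'|\le2$, then*
$$\|V_{\ell(m')}-V_{\ell(m)}\|_\infty\le\epsilon\,\ell(m),\qquad\Big|\int_m^{m'}\ell(y)\,dy-(m'-m)\ell(m)\Big|\le\epsilon\,\ell(m).$$

*Proof.* There are finitely many weight vectors, candidates, states and targets. It therefore suffices to check that each condition holds for all large $m_0$. Parts 1 and 2 follow from (S2) and the existence of limits in (S3).

For part 3, note that $|\ell'(m)|\le3\ell(m)/m$ for $m\ge3$. This gives the second inequality for large $m$. Together with (S3), it also gives

$$\|V_{\ell(m')}-V_{\ell(m)}\|_\infty=\mathcal O\big(\ell(m)^\beta/m\big)=\ell(m)\cdot\mathcal O\big(\ell(m)^\beta\ln^2m\big)=o(\ell(m)).\qquad∎$$

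We set $N_0=\lceil1/(\epsilon^2\ell(m_0+1))\rceil$. Neither $m_0$ nor $N_0$ depends on the unknown game.

## C. Sample complexity analysis

### C.1. Inner loop

**Proof of Lemma 4.3.** Put

$$y_t=r_t-V_{\lambda_t}(s_{t+1})\in[-1,1],\qquad Y_t=V_{\lambda_t}(s_t)+\frac1{\ln m_0}-\frac1{\ln m_t},\qquad \Lambda=\sum_{t<n}\omega_t\lambda_t.$$

By Lemma B.2, $Y_t\in[0,1+\tau]$ and $|Y_t-V_{\lambda_0}(s_t)|\le2\tau$. By (C1) and part 1 of that lemma, $Y_0\ge u$.

*Step 1: drift of the potential.* We have $d_t=V_{\lambda_t}(s_{t+1})-V_{\lambda_t}(s_t)+\lambda_ty_t$, and $\ell$ is the derivative of $-1/\ln m$. The counter satisfies $|m_{t+1}-m_t|\le2$ and $m_{t+1}-m_t\ge y_t+3\epsilon$. Part 3 of Lemma B.2 therefore gives

$$Y_{t+1}-Y_t\ \ge\ (d_t-\lambda_ty_t)+\lambda_t(m_{t+1}-m_t)-2\epsilon\lambda_t\ \ge\ d_t+\epsilon\lambda_t.$$

Let $\Psi(z)=z+2\eta z^2$, which has slope at least $1$ on $[0,\infty)$. Note that $Y_t+d_t\ge\lambda_tr_t+(1-\lambda_t)V_{\lambda_t}(s_{t+1})\ge0$. Hence

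$$\Psi(Y_{t+1})-\Psi(Y_t)\ \ge\ (1+4\eta Y_t)\,d_t+2\eta d_t^2+\epsilon\lambda_t\ \ge\ c(s_t)D_t+\epsilon\lambda_t.$$

The last step uses $|1+4\eta Y_t-c(s_t)|\le8\eta\tau\le\kappa/2$ and $1\le c(s_t)\le2$.

Multiply by $\omega_t=1-t/n$ and sum over $t<n$. The left side becomes $\frac1n\sum_{t<n}\Psi(Y_{t+1})-\Psi(Y_0)$. Moreover, $\Psi(Y_0)\ge u$, and $3\tau\le\epsilon$ gives

$$\Psi(Y_{t+1})\le Y_{t+1}+3\eta\le V_{\lambda_t}(s_{t+1})+\epsilon+3\eta.$$

We obtain

$$\frac1n\sum_{t<n}V_{\lambda_t}(s_{t+1})\ \ge\ u-\epsilon-3\eta+\sum_{t<n}\omega_tc(s_t)D_t+\epsilon\Lambda.\tag{6}$$

*Step 2: from values to rewards.* Let $F$ be the number of stages $t<n$ with $m_{t+1}=m_0$. By (3), $m_{t+1}-m_t\le y_t+3\epsilon+\mathbb 1\{m_{t+1}=m_0\}$. Summing and using $m_n\ge m_0$,

$$R\ \ge\ \frac1n\sum_{t<n}V_{\lambda_t}(s_{t+1})-3\epsilon-\frac Fn.\tag{7}$$

At most $\epsilon n$ stages have $\omega_t\le\epsilon$. Any other stage counted by $F$ has $m_t\le m_0+1$, and so contributes at least $\epsilon\,\ell(m_0+1)$ to $\Lambda$. Since $n\ge N_0$,

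$$\frac Fn\le\epsilon+\frac{\Lambda}{n\,\epsilon\,\ell(m_0+1)}\le\epsilon+\epsilon\Lambda.$$

Substituting this bound and (6) into (7) proves the lemma. ∎

### C.2. Outer loop

**Proof of Lemma 4.4.** Suppose that $\sum_{t:s_t=s}\omega_tD_t\le-2AL/\eta$ for some $s$ and $\eta$. Let $X=\sum_{t:s_t=s}\omega_t|d_t|$ and

$$U(a)=\sum_{t:\,(s_t,a_t)=(s,a)}\omega_t\big(\phi(d_t)+\eta d_t^2\big)+\frac{\kappa X}{2A}+\frac{2L}\eta.$$

Then $\sum_aU(a)=\sum_{t:s_t=s}\omega_tD_t+2AL/\eta\le0$. Apply (C2) at the rate $\lambda_0$ with $z(a)=U(a)/\pi_{\lambda_0}(s,a)$. It shows that the candidates $\theta\in C_s$ with $\langle\rho^\theta_{\lambda_0}(s,\cdot),U\rangle\le0$ carry at least a fraction $\alpha$ of the weight.

Take such a $\theta$. We have $|\phi(d_t)+\eta d_t^2|\le2|d_t|$. By part 2 of Lemma B.2, replacing each $\rho^\theta_{\lambda_t}$ with $\rho^\theta_{\lambda_0}$ changes the score by at most $2\tau X=\kappa X/(2A)$. Since $\rho^\theta_{\lambda_0}(s,\cdot)$ sums to one,

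$$Z^\theta(s,\eta)\le\langle\rho^\theta_{\lambda_0}(s,\cdot),U\rangle-\frac{2L}\eta\le-\frac{2L}\eta.$$

All these candidates are flagged, which contradicts the hypothesis. ∎

**Proof of Lemma 4.5.** Condition on the history at the start of the epoch, which fixes the center. Fix $\eta\in\mathcal E$ and a state $s$ with $\theta^\star\in C_s$, and drop $\theta^\star$ from the notation.

Number the stages of the epoch consecutively. Let $\mathcal F_t$ contain the past, the current state, the duration of the current play, and the opponent's current action. Then $\omega_t$ and $\lambda_t$ are $\mathcal F_t$-measurable, and $a_t$ has conditional law $\pi_{\lambda_t}(s_t)$. Define

$$W_t=\mathbb 1\{s_t=s\}\,\omega_t\,\rho_{\lambda_t}(s,a_t)\,\phi(d_t).$$

Suppose $s_t=s$, and write $\lambda=\lambda_t$. Membership in $C_s$ gives $(1-\lambda)(h_\lambda-V_\lambda)(s')\le(h_\lambda-V_\lambda)(s)$ for every $s'$. Hence, for every outcome,

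$$d_t\ge\lambda r_t+(1-\lambda)h_\lambda(s_{t+1})-h_\lambda(s).$$

The vector $\pi_\lambda(s,\cdot)\rho_\lambda(s,\cdot)$ is a positive multiple of $x_\lambda(s,\cdot)$, and $\phi$ is increasing. Thus (2) implies $\mathbb E[W_t\mid\mathcal F_t]\ge0$.

We have $|\eta W_t/2|\le1/2$, and $e^{-z-z^2}\le1-z$ for $|z|\le1/2$. It follows that

$$\exp\Big(-\frac\eta2\sum_tW_t-\frac{\eta^2}4\sum_tW_t^2\Big)$$

is a nonnegative supermartingale started at $1$. By Ville's maximal inequality, with probability at least $1-e^{-L}$ it stays below $e^L$ throughout the epoch. Since $\omega_t\rho_{\lambda_t}\le1$ and $\phi(d_t)^2\le2d_t^2$, on this event

$$Z(s,\eta)\ \ge\ \sum_tW_t+\frac\eta2\sum_tW_t^2\ >\ -\frac{2L}\eta.$$

A union bound over $s$ and $\eta$ gives a failure probability of at most $S|\mathcal E|e^{-L}=\alpha/4$. ∎

### C.3. Proof of Theorem 3.2

Let $u^\star$ be the largest target strictly below $u^{\theta^\star}$. By Lemma 4.1, $u^\star\ge v(s_0)-13\epsilon$.

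*The target $u^\star$ is not abandoned.* At this target, $\theta^\star$ starts with weight $1$. Let $N$ be the number of its $M$ epochs in which $\theta^\star$ is halved, counting epochs that never start as zero. Lemma 4.5 and successive conditioning give $\mathbb E[2^N]\le(1+\alpha/4)^M\le e^{\alpha M/4}$.

Each completed epoch multiplies the total weight by at most $1-\alpha/2$. If all $M$ epochs are completed, then $2^{-N}\le|\Theta|e^{-\alpha M/2}$. By Markov's inequality, this has probability at most $|\Theta|e^{-\alpha M/4}\le\delta$. We work on the complementary event, where every target used has the form $u=u^\star+j\epsilon$ with $0\le j\le1/\epsilon$.

*Cost of an epoch.* For such a target, choose $\eta\in\mathcal E$ with $(j+1)\epsilon/8<\eta\le(j+1)\epsilon/4$. Then

$$u-5\epsilon-3\eta\ \ge\ u^\star-6\epsilon\ \ge\ v(s_0)-19\epsilon.$$

Consider the plays of one epoch among the first $K$ plays. Set aside the play that ends the epoch, if there is one. Lemma 4.4 applies to the remaining plays, and $c(\cdot)\in[1,2]$ is the same in all of them. Summing Lemma 4.3 over these plays gives

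$$\sum_k\big(v(s_0)-19\epsilon-R_k\big)\ \le\ -\sum_sc(s)\sum_{t:\,s_t=s}\omega_tD_t\ \le\ \frac{4SAL}\eta.$$

The play set aside adds at most $1$. The epoch therefore costs at most $5SAL/\eta\le40SAL/((j+1)\epsilon)$.

*Total cost.* Each target has at most $M$ epochs, and $\sum_{j=0}^{1/\epsilon}\frac1{j+1}\le2\ln(1/\epsilon)$. This proves (4).

By Lemma 4.1, $SALM$ is at most $S^4A^4\ln\ln(1/p)$ times a factor polylogarithmic in $S$, $A$, $1/\epsilon$ and $1/\delta$. For a given $K$, take $\epsilon$ within a factor two of $S^2A^2\sqrt{\ln\ln(1/p)/K}$. If that quantity exceeds $1/4$, the claim follows from $\mathrm{Reg}(K)\le K$. ∎

## D. Proof of corollaries

**Corollary 3.3.** Take $K_0=\lceil80SALM\ln(1/\epsilon)/\epsilon^2\rceil$. For $K\ge K_0$, inequality (4) gives $\mathrm{Reg}(K)\le20\epsilon K\le\varepsilon K$. ∎

**Corollary 3.4.** A stationary opponent induces a game in which he has a single action and the rewards are random. Its undiscounted value is the optimal long-run average reward of the induced Markov decision process. Apply Corollary 3.3 to this game. ∎

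**Corollary 3.5.** By Corollary 3.3, the first player has expected average payoff at least $v(s_0)-\varepsilon-\delta$ against every strategy. The second player runs `CMN` with rewards $1-r$, in a game of value $1-v(s_0)$. He therefore holds every strategy of the first player to at most $v(s_0)+\varepsilon+\delta$. The Nash gap is at most the difference of these two bounds, which proves part 1.

For part 2, the strategy (3) is determined at the start of play $k$ and does not depend on $n_k$. By hypothesis, $\mathbb E[R_k]\le\mathbb E[g_k]+\varepsilon$. Average over $k$ and use the first bound above. ∎

## E. Necessity of the double logarithm

**Proof of Theorem 3.6.** Let $n=\lceil K/D\rceil$, $\zeta=1/(8\sqrt n)$ and $\xi_j=2^{-10j}$.

*The games.* The states are $s_0$, *win* and *lose*. The reward is $1$ in *win* and $0$ elsewhere. The learner's actions are *wait* and *quit*. The *good lottery* moves to *win* with probability $\frac12+\zeta$ and to *lose* otherwise. The *bad lottery* does the same with probability $\frac12-\zeta$. For $i\in\{1,\dots,2^D\}$, game $i$ has the following transitions at $s_0$, where the state stays put if no lottery is drawn.

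| Opponent's action | wait | quit |
|---|---|---|
| 1 | bad lottery with probability $\xi_i$ | good lottery |
| 2 | no lottery | good lottery |
| 3 | good lottery with probability $\xi_{i-1}$ | bad lottery |
| 4 | good lottery | bad lottery |

In *win* and *lose*, the pair (quit, 4) returns to $s_0$ and all other pairs leave the state unchanged. Uniform play is thus irreducible and aperiodic. Every nonzero transition probability is at least $\xi_{2^D}/4\ge2^{-16\cdot2^D}\ge p$.

*Their value.* Let the learner quit with probability $32\xi_i\le1/32$ at $s_0$, and always wait elsewhere. At each stage at $s_0$, against each action, a lottery is drawn with probability at least $32\xi_i$. The good lottery is at least $31$ times as likely as the bad one. Hence $v(s_0)\ge\frac12+\frac{15}{16}\zeta$.

*The opponent.* Draw $i$ uniformly, and split the plays into $D$ consecutive blocks of at most $n$ plays. The opponent never uses action 4 outside $s_0$. In block $l$, the first $l-1$ of the $D$ binary digits of $i-1$ confine $i$ to an interval. Let $j$ be the largest index in its lower half.

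- If $i\le j$, then $\xi_j\le\xi_i$. He mixes actions 1 and 2 so that waiting draws the bad lottery with probability $\xi_j$. Quitting draws the good one.
- If $i>j$, then $\xi_j\ge\xi_{i-1}$. He mixes actions 3 and 4 so that waiting draws the good lottery with probability $\xi_j$. Quitting draws the bad one.

*The regret.* The law of the observations before block $l$ depends only on the first $l-1$ digits. Given those digits and observations, the two cases are therefore equally likely. They differ only in the outcome of the lottery, which is drawn at most once per play. The Kullback–Leibler divergence between the two laws of the block is at most

$$n\cdot2\zeta\ln\frac{1+2\zeta}{1-2\zeta}\le16n\zeta^2=\frac14.$$

By Pinsker's inequality, their total variation distance is at most $3/8$.

In any given play, the good lottery is drawn by quitting in the first case and by waiting in the second. These two events are disjoint, so the good lottery has probability at most $\frac12(1+\frac38)$. Since $R_k$ is at most the indicator of reaching *win*,

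$$\mathbb E[R_k]\le\tfrac12-\zeta+2\zeta\cdot\tfrac{11}{16}=\tfrac12+\tfrac38\zeta.$$

The expected regret, averaged over $i$, is thus at least $K\zeta/2=K/(16\sqrt n)$. Since $n\le2\max\{1,K/D\}$, this is at least $\min\{K,\sqrt{KD}\}/23$. Some game $i$ attains at least this average. ∎
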